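# Structural Causal Bandits: Which Rankings of Interventions Are Possible?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what a causal diagram implies about the best expected rewards obtainable by intervening on different sets of variables. Lee and Bareinboim characterized the sets that can rank first when every set may be played, and later allowed some variables to be non-manipulable. We determine all the values jointly. For any diagram with unobserved confounders, we define a graphical order on intervention sets and prove that a real function is the profile of optimal values of some structural causal model if and only if it is monotone in this order. We then characterize the possibly-optimal sets within an arbitrary family of feasible sets. This criterion is exact whenever the non-reward variables have at least three values, and it can fail for binary variables. Realizing all rankings, in contrast, can require exponentially large domains. For additive intervention costs, we decide possible optimality by minimum cuts, and we list with polynomial delay the sets worth playing under some budget.

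## 1 Introduction

In a causal bandit, the arms are interventions on a common system, and a causal diagram relates their rewards [Bareinboim et al., 2015, Lattimore et al., 2016]. Some arms can be discarded on the basis of the diagram alone. The central result is Thm. 6 of Lee and Bareinboim [2018]: a set $\mathbf X$ is a possibly-optimal minimal intervention set (POMIS) exactly when it equals the interventional border of $G_{\overline{\mathbf X}}$.

This result has been extended in several directions. Lee and Bareinboim [2019] handled non-manipulable variables by latent projection. Park and Lee [2025] derived inequalities between optimal rewards under nested manipulability constraints. Markov equivalence and counterfactual actions are treated by Park and Lee [2026], and multiple rewards by Elahi et al. [2026]. Simoes et al. [2025] found the minimal search space for single-node conditional interventions without confounding. Their criterion also covers single-node hard interventions in deterministic models. Bareinboim et al. [2026, Sec. 6.1.1] raise the question of complete conditions for comparing two arbitrary minimal intervention sets. To our knowledge, no earlier work determines the possible rankings of these sets, or their possible optimality under general feasibility constraints.

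To see why the lower ranks matter, consider the diagram

$$G_0:\qquad W\to K\to L\to Q\to Y,\qquad W\to Y,\qquad K\to Q,\qquad S\to L.$$

Its only POMIS is $\{W,Q\}$. Suppose that $S$ and $Q$ cost two units each, the other variables cost one, and an intervention may cost at most two. The POMIS is then unaffordable, and trying only its subsets is unsafe. We will see that the remote variable $S$ can be the unique best choice when variables are ternary, although this never happens when $K$ and $Q$ are binary.

We make three contributions. (1) We characterize exactly the vectors of optimal values that a diagram allows, including all ties and gaps (Thm. 3). (2) We characterize possible optimality within every family of intervention sets (Thm. 4). The POMIS theorem is the case of the family of all sets. We also determine the domain sizes that these results require. (3) We give efficient algorithms for budgets and costs (Thm. 12).

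**Big picture.** One graphical order answers three questions of increasing strength. What changes is the number of values per variable needed to witness the answer on every diagram. Below, $s$ is the number of vertices plus the number of bidirected edges.

| Question | Values necessary and sufficient |
|---|---|
| Can one set beat another? | $2$ |
| Can one set beat a given family? | $3$ |
| Can a given ranking of all sets occur? | $2^{\Theta(s)}$ |

### Preliminaries: notation and causal models

Let $G$ be an acyclic causal diagram on a set $\mathbf V$ of $n$ variables, with reward $Y\in\mathbf V$. A structural causal model (SCM) [Pearl, 2000] *conforms* to $G$ if each variable is a function of its parents and of exogenous variables, the exogenous variables are mutually independent, and two variables share one only if a bidirected edge joins them. A function may ignore some of its arguments. All SCMs below conform to the diagram under discussion.

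Each $V\ne Y$ has a finite domain $D(V)$, and $Y$ has a finite mean under every intervention. Non-ancestors of $Y$ never affect the reward, so we assume there are none. We write $pa(\mathbf T)$ for the set of parents of members of $\mathbf T$, and $G_{\overline{\mathbf X}}$ for $G$ without the edges pointing into $\mathbf X$. Paths are always directed and may have length zero. All proofs are in the appendices.

## 2 Values of intervention sets

An *intervention set* is a set $\mathbf X\subseteq\mathbf V\setminus\{Y\}$. Its arms are the assignments $\mathbf x\in D(\mathbf X)$, with means $\mu_{\mathbf x}=\mathbb E[Y\mid do(\mathbf x)]$. Its *value* is

$$v(\mathbf X)=\max_{\mathbf x\in D(\mathbf X)}\mu_{\mathbf x}.$$

We call the function $v$ the *value profile* of the SCM. Every value profile has the following two properties.

### Property 1. Equivalence among sets

**Definition 1 (Active set).** The *active set* $\mathsf A(\mathbf X)$ consists of the vertices that have a path to $Y$ containing no vertex of $\mathbf X$. A set $\mathbf T\ni Y$ is *rooted* if each of its vertices has a path to $Y$ inside $\mathbf T$. Its *border* is $\partial\mathbf T=pa(\mathbf T)\setminus\mathbf T$.

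Two intervention sets are *equivalent* if their active sets agree.

**Proposition 1.** *The set $\mathsf A(\mathbf X)$ is rooted, $\partial\mathsf A(\mathbf X)\subseteq\mathbf X$, and $v(\mathbf X)=v(\partial\mathsf A(\mathbf X))$. Every rooted $\mathbf T$ satisfies $\mathsf A(\partial\mathbf T)=\mathbf T$.*

Each equivalence class thus has a smallest member, characterized by $\mathbf X=\partial\mathsf A(\mathbf X)$. These members are the minimal intervention sets (MISs) of Lee and Bareinboim [2018, Prop. 1].

### Property 2. Dominance among sets

**Definition 2 (Dominance).** A subset $\mathbf B\subseteq\mathbf A$ is *closed in* $\mathbf A$ if there is no edge $W\to W'$ or $W\leftrightarrow W'$ with $W\in\mathbf B$ and $W'\in\mathbf A\setminus\mathbf B$. We write $\mathbf X\preceq\mathbf Z$ if $\mathsf A(\mathbf Z)$ is a closed subset of $\mathsf A(\mathbf X)$. We write $\mathbf X\prec\mathbf Z$ if, in addition, the two sets are not equivalent.

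A closed subset of a closed subset is closed. Hence $\preceq$ is a preorder, and it is a partial order on MISs. It can be tested in linear time.

**Proposition 2.** *If $\mathbf X\preceq\mathbf Z$, then $v(\mathbf X)\le v(\mathbf Z)$ in every SCM.*

In the terminology of Lee and Bareinboim [2018], $\mathbf X\preceq\mathbf Z$ says that $\mathsf A(\mathbf Z)$ is a UC-territory of $G\setminus\mathbf X$. Prop. 2 is their averaging argument, applied to a territory that need not be minimal. Our contribution lies in the converses.

**Definition 3 (Possible optimality in a family).** Let $\mathcal F$ be any family of intervention sets. A set $\mathbf X\in\mathcal F$ is *possibly optimal in* $\mathcal F$ if some SCM has $v(\mathbf X)>v(\mathbf Z)$ for every $\mathbf Z\in\mathcal F$ not equivalent to $\mathbf X$.

## 3 Graphical characterization of value profiles

A real function $\theta$ on intervention sets is *monotone* if $\mathbf X\preceq\mathbf Z$ implies $\theta(\mathbf X)\le\theta(\mathbf Z)$. Our main theorem says that the diagram imposes no other constraint on the values.

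**Theorem 3 (Realization).** *A function $\theta$ is the value profile of some SCM conforming to $G$ if and only if it is monotone. Moreover:*

1. *The SCM can be chosen with a two-valued reward and at most $4^s+1$ values for each other variable. Only the mechanism of $Y$ depends on $\theta$.*
2. *A monotone $\theta$ with values in $(0,1]$ can also be realized with $D(Y)=\{0,1\}$ and finite domains.*

In particular, a ranking of the MISs, with or without ties, occurs in some SCM exactly when it respects $\preceq$.

In the proof, each variable forwards a report on which of its ancestors were left alone, and $Y$ pays the value prescribed for the reported active set. An intervention can forge a report. A forgery either imitates a dominated set, which does not pay more, or must guess a random tag that also reaches $Y$ along an untouched path. Checking shared randomness at $Y$ goes back to Lee and Bareinboim [2018, Prop. 4]. Making truthful reports optimal is an idea from mechanism design with partial verification [Green and Laffont, 1986].

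The domains in Thm. 3 are large, whereas an application usually fixes them in advance. For the question of which feasible set can be best, a different construction needs only three values.

**Theorem 4 (Arbitrary families).** *A set $\mathbf X\in\mathcal F$ is possibly optimal in $\mathcal F$ if and only if no $\mathbf Z\in\mathcal F$ satisfies $\mathbf X\prec\mathbf Z$. This remains true if $D(Y)=\{0,1\}$ and the other domains are prescribed, provided that each has at least three values.*

Consequently, a subfamily of $\mathcal F$ retains the optimal value in every SCM exactly when it meets each maximal equivalence class of $\mathcal F$. The family may express non-manipulable variables, a cap on the number of targets, a budget, or targets that must or must not be used together.

The witness uses rare signals that become less likely to cause a loss with each vertex they reach. An intervention that lets a signal arrive at $Y$ while blocking part of its spread is therefore penalized.

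Taking $\mathcal F$ to be the family of all sets recovers the original theorem. Here $\mathsf{IB}(G_{\overline{\mathbf X}},Y)$, the interventional border, is the border of the smallest closed subset of $\mathsf A(\mathbf X)$ containing $Y$.

**Corollary 5** [Lee and Bareinboim, 2018, Thm. 6]**.** *A set $\mathbf X$ is a POMIS if and only if $\mathsf{IB}(G_{\overline{\mathbf X}},Y)=\mathbf X$.*

We now show that the domain requirements are sharp. Two values are enough for a single comparison.

**Proposition 6.** *If $\mathbf X\not\preceq\mathbf Z$, then some SCM with all variables binary has $v(\mathbf X)>v(\mathbf Z)$.*

With binary variables, however, several sets can jointly dominate a set that none of them dominates alone. Thus "three" cannot be replaced by "two" in Thm. 4.

**Proposition 7.** *In $G_0$, none of the sets $\mathbf Z=\{Q\},\{L\},\{W,L\}$ satisfies $\{S\}\preceq\mathbf Z$. Yet every SCM in which $K$ and $Q$ are binary satisfies*

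$$v(\{S\})\le\max\big\{v(\{Q\}),\,v(\{L\}),\,v(\{W,L\})\big\}.$$

Finally, the exponential domains in Thm. 3 are unavoidable, even without confounders and even if only the ranking is prescribed.

**Proposition 8.** *For each odd $n\ge3$, there is a directed tree on $n$ vertices with the following property. If every strict ranking of its MISs that respects $\preceq$ is realized with at most $q$ values per non-reward variable, then $q\ge2^{n/6-O(\log n)}$.*

## 4 Algorithmic characterization under costs

Thm. 4 can be applied directly to a family given as a list. A budget defines a family that may be exponentially large. Give each $V\ne Y$ a rational cost $c(V)>0$, let $c(\mathbf X)=\sum_{V\in\mathbf X}c(V)$, and put

$$\mathcal F_\beta=\{\mathbf X:c(\mathbf X)\le\beta\},\qquad t(\mathbf X)=\min\{c(\mathbf Z):\mathbf X\prec\mathbf Z\},$$

where $\beta\geq 0$ and $\min\emptyset=\infty$. Unit costs give a cap on the number of targets. We call a MIS $\mathbf X$ *efficient* if $c(\mathbf X)<t(\mathbf X)$.

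**Proposition 9.** *A MIS $\mathbf X$ is possibly optimal in $\mathcal F_\beta$ exactly when $c(\mathbf X)\le\beta<t(\mathbf X)$. A set is the unique maximizer of the net value $v-c$ in some SCM exactly when it is efficient.*

The algorithm rests on two further facts.

**Proposition 10.** *The threshold $t(\mathbf X)$ can be computed by at most $n$ minimum cuts in networks with $O(n)$ nodes.*

**Proposition 11.** *Every subset of an efficient set is efficient.*

Fix any order of the variables other than $Y$.

> **Algorithm 1** Listing efficient sets
>
> 1. **function** Extend($\mathbf X,\beta$)
> 2. &emsp;output $\mathbf X$ and the interval $[c(\mathbf X),t(\mathbf X))$
> 3. &emsp;**for** each $V\ne Y$ that follows all members of $\mathbf X$ **do**
> 4. &emsp;&emsp;**if** $\mathbf X\cup\{V\}$ is efficient and costs at most $\beta$ **then** Extend($\mathbf X\cup\{V\},\beta$)

**Theorem 12 (Enumeration).** *Extend$(\emptyset,\beta)$ lists, once each, exactly the MISs that are possibly optimal for some budget at most $\beta$. Each comes with the exact interval of budgets for which it is possibly optimal. The delay is $O(n^3)$ minimum-cut computations.*

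## 5 Worked example

We return to $G_0$, with $c(S)=c(Q)=2$ and all other costs equal to one. Every other MIS is dominated by $\{W,Q\}$, which costs three, so only the nine sets of cost at most two remain to be examined. Among these,

$$\emptyset\prec\{W\}\prec\{W,K\},\qquad\{K\}\prec\{Q\},\qquad\{L\}\prec\{W,L\},\qquad\{K,L\}\prec\{Q\}.$$

The active set of $\{S\}$ is the chain $W,K,L,Q,Y$, and its nonempty closed subsets are its final segments. The proper ones have borders $\{S,W\}$, $\{S,W,K\}$, $\{W,K,L\}$ and $\{W,Q\}$, so $t(\{S\})=3$. The same calculation gives threshold three for $\{Q\}$, $\{W,K\}$ and $\{W,L\}$.

| Budget | Possibly-optimal MISs |
|---|---|
| $0\le\beta<1$ | $\emptyset$ |
| $1\le\beta<2$ | $\{W\},\{K\},\{L\}$ |
| $2\le\beta<3$ | $\{S\},\{Q\},\{W,K\},\{W,L\}$ |
| $\beta\ge3$ | $\{W,Q\}$ |

At budget two, three of the four candidates are not subsets of the POMIS. An agent that discards any of the four suffers linear regret in some ternary SCM. If $K$ and $Q$ are known to be binary, Prop. 7 allows it to discard $\{S\}$.

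## 6 Conclusions

We showed that the value profiles allowed by a causal diagram are exactly the monotone functions of one graphical order. The maximal elements of this order within any feasible family are the sets that cannot be discarded, as soon as variables have three values. Under additive costs they can be recognized in polynomial time.

Our feasibility constraints concern which variables are set, and leave the assigned values unrestricted. We leave open an exact criterion for general families over binary variables, and polynomial-delay enumeration for one fixed budget.

# Supplementary Material

## Appendix A Values of intervention sets

For a set $\mathbf T$ of vertices, $\mathbf U^{\mathbf T}$ denotes the exogenous arguments of its mechanisms.

**Proof of Prop. 1.** Let $\mathbf A=\mathsf A(\mathbf X)$. Every vertex of an $\mathbf X$-avoiding path to $Y$ is active, so $\mathbf A$ is rooted. A parent of an active vertex is active unless it lies in $\mathbf X$, so $\partial\mathbf A\subseteq\mathbf X$.

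Let $\mathbf T$ be rooted. Paths inside $\mathbf T$ avoid $\partial\mathbf T$, while every path to $Y$ from outside $\mathbf T$ meets $\partial\mathbf T$. Hence $\mathsf A(\partial\mathbf T)=\mathbf T$.

Composing the mechanisms of $\mathbf T$ gives a function $\phi_{\mathbf T}$ such that

$$Y=\phi_{\mathbf T}(\text{values of }\partial\mathbf T,\ \mathbf U^{\mathbf T})\tag{1}$$

under every intervention disjoint from $\mathbf T$. With $\mathbf T=\mathbf A$, this shows that an arm $\mathbf x$ and its restriction to $\partial\mathbf A$ have the same mean. □

**Proof of Prop. 2.** Let $\mathbf A=\mathsf A(\mathbf X)$, $\mathbf B=\mathsf A(\mathbf Z)$ and $\mathbf R=\mathbf A\setminus\mathbf B$, and fix $\mathbf x$. We have $\partial\mathbf B\subseteq\mathbf R\cup\mathbf X$. Since no directed edge goes from $\mathbf B$ to $\mathbf R$, we also have $pa(\mathbf R)\subseteq\mathbf R\cup\mathbf X$. Under $do(\mathbf x)$, the values of $\partial\mathbf B$ are therefore functions of $\mathbf U^{\mathbf R}$.

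No bidirected edge joins $\mathbf R$ and $\mathbf B$, so $\mathbf U^{\mathbf R}$ and $\mathbf U^{\mathbf B}$ are independent. By (1),

$$\mu_{\mathbf x}=\sum_{\mathbf w\in D(\partial\mathbf B)}P(\mathbf w\mid do(\mathbf x))\,\mu_{\mathbf w}\le v(\partial\mathbf B)=v(\mathbf Z).\qquad\square$$

## Appendix B Graphical characterization of value profiles

A *source* is a vertex or a bidirected edge, so there are $s$ sources. A vertex *touches* only itself, and a bidirected edge touches its two ends. A conforming SCM may attach an independent exogenous variable to each source and show it to the vertices that the source touches.

**Proof of Thm. 3.** Necessity is Prop. 2. For sufficiency, let $k\ge2$ be an integer, and let $\theta$ be monotone with values in $[1/k,1]$. We realize $\theta$ with $D(Y)=\{0,1\}$ and other domains of size at most $(k+2)^s+1$. Taking $k$ large gives part 2. For part 1, take $k=2$, map the given function into $[1/2,1]$ by an increasing affine map, and apply the inverse map to the reward.

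*Reports.* A *report* is a partial function $\rho$ from sources to $\{1,\dots,k\}\cup\{*\}$. Let $\mathsf{free}(\rho)$ be the set of vertices that $\rho$ maps into $\{1,\dots,k\}$. Call $\rho$ *complete* if, for every $V\in\mathsf{free}(\rho)$, it is defined at all parents of $V$ and at all bidirected edges touching $V$.

Introduce a failure symbol $\bot$. The *merge* $\rho\sqcup\rho'$ is the union of two reports if they agree wherever both are defined, and is $\bot$ otherwise. Merging with $\bot$ gives $\bot$. This operation is associative, commutative and idempotent. A merge of complete reports is complete or $\bot$.

*The model.* For $V\ne Y$, let $D(V)$ consist of $\bot$ and the complete reports defined at $V$. Give each source $\sigma$ an independent uniform tag $U_\sigma\in\{1,\dots,k\}$. For a set $\mathbf T$ of vertices, let $\tau_{\mathbf T}$ be the report $\sigma\mapsto U_\sigma$ on the sources touching $\mathbf T$.

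Each $V\ne Y$ takes as its value the merge of $\tau_{\{V\}}$ with the values of its parents. This value lies in $D(V)$, because each parent's report is complete and is defined at that parent. The reward computes the same merge, denoted $\rho_Y$. If $\rho_Y\ne\bot$ and $\mathsf{free}(\rho_Y)$ is rooted, then $Y$ is Bernoulli with mean $\theta(\partial\,\mathsf{free}(\rho_Y))$, using private randomness. Otherwise $Y=0$.

Fix $\mathbf Z$, and let $\mathbf B=\mathsf A(\mathbf Z)$. For an arm $\mathbf z$, let $\rho^{\mathbf z}$ be the merge of the values that it assigns to $\partial\mathbf B$. This merge is not random, and it is the empty report if $\partial\mathbf B=\emptyset$. Composing the mechanisms of the rooted set $\mathbf B$ gives

$$\rho_Y=\tau_{\mathbf B}\sqcup\rho^{\mathbf z}\qquad\text{under }do(\mathbf z).\tag{2}$$

*Some arm attains $\theta(\mathbf Z)$.* Assign to each $V\in\mathbf Z$ the complete report $\{V\mapsto*\}$. The two reports in (2) then have disjoint domains, and $\mathsf{free}(\rho_Y)=\mathbf B$. The mean reward is $\theta(\partial\mathbf B)$. This equals $\theta(\mathbf Z)$, since a monotone function is constant on equivalence classes.

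*No arm exceeds $\theta(\mathbf Z)$.* Take any $\mathbf z$. If $\rho^{\mathbf z}=\bot$, its mean is zero. Otherwise $\rho^{\mathbf z}$ is complete. Put $\mathbf A=\mathbf B\cup\mathsf{free}(\rho^{\mathbf z})$. By (2), $\mathsf{free}(\rho_Y)=\mathbf A$ whenever $\rho_Y\ne\bot$. If $\mathbf A$ is not rooted, the mean is again zero, so suppose it is rooted.

(Case $\mathbf B$ is closed in $\mathbf A$) Then $\partial\mathbf A\preceq\mathbf Z$, and so $\mu_{\mathbf z}\le\theta(\partial\mathbf A)\le\theta(\mathbf Z)$.

(Otherwise) There are $W\in\mathbf B$ and $W'\in\mathbf A\setminus\mathbf B\subseteq\mathsf{free}(\rho^{\mathbf z})$ with $W\to W'$ or $W\leftrightarrow W'$. Let $\sigma$ be the vertex $W$ in the first case and the bidirected edge in the second. By completeness, $\rho^{\mathbf z}$ is defined at $\sigma$. Since $\sigma$ touches $\mathbf B$, we have $\tau_{\mathbf B}(\sigma)=U_\sigma$. Hence $\rho_Y\ne\bot$ requires $U_\sigma=\rho^{\mathbf z}(\sigma)$, which has probability at most $1/k$. Thus $\mu_{\mathbf z}\le1/k\le\theta(\mathbf Z)$. □

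**Proof of Thm. 4.** (Only if) This is Prop. 2.

(If) We construct one SCM in which $v(\mathbf X)>v(\mathbf Z)$ for every $\mathbf Z$ with $\mathbf X\not\preceq\mathbf Z$. When $\mathbf X$ is maximal in $\mathcal F$, this covers all inequivalent members of $\mathcal F$.

*Parameters.* Let $\mathbf A=\mathsf A(\mathbf X)$. Let $\Sigma$ consist of the vertices of $\mathbf A$ and the bidirected edges with both ends in $\mathbf A$, and put $m=|\Sigma|$. For $\sigma\in\Sigma$ and rooted $\mathbf B\subseteq\mathbf A$, let $R_\sigma(\mathbf B)$ be the set of vertices reachable by a path inside $\mathbf B$ from a vertex of $\mathbf B$ touched by $\sigma$. Define

$$r_\sigma=|R_\sigma(\mathbf A)|,\qquad\delta=\frac1{8m},\qquad\varepsilon=\delta^{n+1},\qquad p_\sigma=\varepsilon\,\delta^{-r_\sigma}.$$

Since $r_\sigma\le n$, we have $p_\sigma\le\delta$ and $\sum_\sigma p_\sigma\le1/8$.

*The model.* Name three values of each non-reward variable $0,1,2$. All mechanisms read any further value as $1$. Each $\sigma\in\Sigma$ *fires* with probability $p_\sigma$, and each $V\in\mathbf A$ has a private coin that shows heads with probability $\delta$. All these choices are independent.

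Variables outside $\mathbf A$ have the constant mechanism $1$. A vertex $V\in\mathbf A$ has state

- $0$, if no source touching $V$ fires and all its parents are $0$;
- $2$, if the first case fails, its coin shows heads, and no parent is $1$;
- $1$, otherwise.

For $V\ne Y$, the state is the value of $V$. Using private randomness, the reward equals $0$ with probability $0$, $\delta^n$ or $1$ when its state is $0$, $1$ or $2$, respectively. Otherwise it equals $1$. We call $1-\mu_{\mathbf z}$ the *loss* of $\mathbf z$.

*Propagation.* An unintervened vertex of $\mathbf A$ has a nonzero state if some parent is nonzero, and has state $1$ if some parent is $1$.

Suppose that $\mathbf B=\mathsf A(\mathbf Z)\subseteq\mathbf A$ and that $\mathbf z$ is zero on $\partial\mathbf B$. The nonzero vertices of $\mathbf B$ then form the union $R$ of the sets $R_\sigma(\mathbf B)$ over the firing sources. If $R\ne\emptyset$, then $Y\in R$, because $\mathbf B$ is rooted. Moreover,

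$$Y\text{ has state }2\iff R\ne\emptyset\text{ and all coins in }R\text{ show heads}.\tag{3}$$

Indeed, if all these coins show heads, induction in topological order gives state $2$ throughout $R$. If one shows tails, its vertex has state $1$, and this state propagates to $Y$ inside $\mathbf B$.

*The arm $\mathbf x=\mathbf 0$.* Apply (3) with $\mathbf B=\mathbf A$. By a union bound, $Y$ has state $2$ with probability at most $\sum_\sigma p_\sigma\delta^{r_\sigma}=m\varepsilon$. State $1$ requires some source to fire, so it contributes at most $\sum_\sigma p_\sigma\delta^n\le m\varepsilon$ to the loss. Therefore

$$v(\mathbf X)\ge1-2m\varepsilon.$$

*The competing arms.* Let $\mathbf X\not\preceq\mathbf Z$, let $\mathbf B=\mathsf A(\mathbf Z)$, and fix any $\mathbf z$.

(Case $\mathbf B\not\subseteq\mathbf A$) Take a path in $\mathbf B$ from a vertex outside $\mathbf A$ to $Y$. Its last vertex outside $\mathbf A$ is unintervened, so it has value $1$. This value propagates to $Y$, and the loss is $\delta^n=8m\varepsilon$.

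(Case $\mathbf B\subseteq\mathbf A$, and $\mathbf z$ is nonzero somewhere on $\partial\mathbf B$) A nonzero state always reaches $Y$. The loss is at least $\delta^n=8m\varepsilon$.

(Otherwise) Now (3) applies, and $\mathbf B$ is not closed in $\mathbf A$. Choose $W\in\mathbf B$ and $W'\in\mathbf A\setminus\mathbf B$ with $W\to W'$ or $W\leftrightarrow W'$. Let $\sigma$ be $W$ or the bidirected edge, respectively. Then

$$\emptyset\ne R_\sigma(\mathbf B)\subseteq R_\sigma(\mathbf A)\setminus\{W'\}.$$

With probability at least $\frac78p_\sigma$, the source $\sigma$ is the only one that fires. By (3), the loss is at least $\frac78p_\sigma\delta^{r_\sigma-1}=7m\varepsilon$.

Together, the three cases give $v(\mathbf Z)\le1-7m\varepsilon<v(\mathbf X)$. □

The witness can also be made strictly positive. Replace the output of each mechanism, independently with probability $\xi$, by a uniform value. Every mean moves by at most $n\xi$, so the strict inequalities survive for small $\xi>0$.

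**Proof of Cor. 5.** Let $\mathbf A=\mathsf A(\mathbf X)$. Every closed subset $\mathbf T\ni Y$ of $\mathbf A$ is rooted, because a path inside $\mathbf A$ cannot leave $\mathbf T$. By Prop. 1, the MISs strictly above $\mathbf X$ are therefore exactly the borders of the proper closed subsets containing $Y$.

Closed subsets are stable under intersection, so there is a smallest one containing $Y$, say $\mathbf T_0$. By Thm. 4, $\mathbf X$ is a POMIS exactly when $\mathbf X=\partial\mathbf A$ and $\mathbf T_0=\mathbf A$. By Prop. 1, these two conditions together are equivalent to $\mathbf X=\partial\mathbf T_0$. □

**Proof of Prop. 6.** We copy a random sign along paths, as is usual in completeness proofs [e.g., Everitt et al., 2021]. All domains are $\{-1,1\}$, and mechanisms not mentioned are constant. Let $\mathbf A=\mathsf A(\mathbf X)$ and $\mathbf B=\mathsf A(\mathbf Z)$, and let $U$ be a uniform sign.

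(Case $\mathbf B\not\subseteq\mathbf A$) Take a path in $\mathbf B$ from outside $\mathbf A$ to $Y$, and let $W$ be its last vertex outside $\mathbf A$. Then $W\in\mathbf X\setminus\mathbf Z$. Set $W=U$, and copy $W$ along the rest of the path. This gives $v(\mathbf X)=1$ and $v(\mathbf Z)=0$.

(Otherwise) Choose $W\in\mathbf B$ and $W'\in\mathbf A\setminus\mathbf B$ with $W\to W'$ or $W\leftrightarrow W'$. Take a path $\pi$ from $W$ to $Y$ in $\mathbf B$, and a path $\pi'$ from $W'$ to $Y$ in $\mathbf A$. Let $J$ be the first vertex of $\pi'$ on $\pi$. Since $W'\notin\mathbf B$, the part of $\pi'$ before $J$ meets $\mathbf Z$.

Give $U$ to $W$, and let $W'$ receive it through the chosen edge. Copy it along both paths up to $J$. The case $J=W$ can arise only for a bidirected edge, and then the first copy is $U$ itself. Let $J$ multiply the two copies, and copy the product along $\pi$ to $Y$.

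Under any $do(\mathbf x)$, we get $Y=1$. Under any $do(\mathbf z)$, the first copy is $U$ and the second is constant, so $\mu_{\mathbf z}=0$. □

**Proof of Prop. 7.** We have $\mathsf A(\{S\})=\{W,K,L,Q,Y\}$. The edge $W\to K$ leaves $\mathsf A(\{Q\})$, and the edge $K\to L$ leaves both $\mathsf A(\{L\})$ and $\mathsf A(\{W,L\})$. This proves the first claim.

Now let $D(K)=D(Q)=\{0,1\}$. Suppose that an arm $do(S=s_0)$ has mean $\mu$ greater than all three values on the right of the inequality. Write $\mathbb E[Y\mid do(w,q)]=b(w)+\lambda(w)q$. Let $\nu_j$ be the law of $L$ under $do(S=s_0,K=j)$, and define

$$\bar b=\sum_wP(w)b(w),\qquad d_k=\sum_wP(w,k)\lambda(w),\qquad\gamma_{jk}=\sum_l\nu_j(l)\,P(Q=1\mid do(l,k)).$$

Since $G_0$ has no confounders,

$$\mu=\bar b+d_0\gamma_{00}+d_1\gamma_{11}.$$

The two arms on $Q$ have means $\bar b$ and $\bar b+d_0+d_1$. Both are below $\mu$, and $0\le\gamma_{jk}\le1$, so $d_0$ and $d_1$ have strictly opposite signs. After relabeling $K$, assume $d_0<0<d_1$.

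Averaging the arms $do(L=l)$ over $l\sim\nu_j$ gives $\bar b+d_0\gamma_{j0}+d_1\gamma_{j1}<\mu$. For $j=0$ this yields $\gamma_{01}<\gamma_{11}$, and for $j=1$ it yields $\gamma_{00}<\gamma_{10}$. Thus $\gamma_{0k}<\gamma_{1k}$ for both values of $k$.

Put $j(w)=1$ if $\lambda(w)\ge0$, and $j(w)=0$ otherwise. Averaging the arms $do(w,l)$ with weights $P(w)\nu_{j(w)}(l)$ gives

$$v(\{W,L\})\ \ge\ \bar b+\sum_{w,k}P(w,k)\lambda(w)\gamma_{j(w)k}\ \ge\ \bar b+\sum_{w,k}P(w,k)\lambda(w)\gamma_{kk}\ =\ \mu,$$

which is a contradiction. □

**Proof of Prop. 8.** We use the sign-pattern bound of Warren [1968], in the form that allows zeros [Pollack and Roy, 1993]: $M\ge d$ real polynomials of degree at most $n$ in $d$ variables have at most $(8enM/d)^d$ sign patterns in $\{-,0,+\}^M$.

Take a full binary tree with $\ell=(n+1)/2$ leaves, directed toward its root $Y$. Every set $\mathbf X$ of leaves is a MIS with active set $\mathbf V\setminus\mathbf X$. The sets of $\lfloor\ell/2\rfloor$ leaves thus form an antichain of size $N\ge2^\ell/(\ell+1)$. Every ordering of an antichain extends to a linear extension of the partial order. Hence at least $N!\ge2^{N-1}$ rankings must be realized.

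Duplicating a value does not change the value profile, so we may assume that all non-reward domains have size exactly $q$. Each vertex has at most two parents. The conditional probability tables and the conditional means of $Y$ therefore have at most $d=nq^3$ entries, and the mean of each arm is a fixed polynomial of degree at most $n$ in these entries.

There are at most $(q+1)^n$ arms. The ranking of the MISs is determined by the signs of the pairwise differences of their means. With repetitions, we may count these differences as $M=(q+1)^{2n}\ge d$ polynomials. It follows that

$$\frac{2^\ell}{\ell+1}-1\ \le\ nq^3\log_2\!\big(8en(q+1)^{2n}\big)\ =\ O\big(n^2q^3\log(q+1)\big).$$

This gives $q\ge2^{n/6-O(\log n)}$. □

## Appendix C Algorithmic characterization under costs

Costs are positive, and a MIS is contained in every set equivalent to it. Therefore, for any intervention set $\mathbf X$,

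$$\mathbf X\text{ is efficient}\iff\text{no }\mathbf Z\ne\mathbf X\text{ has both }\mathbf X\preceq\mathbf Z\text{ and }c(\mathbf Z)\le c(\mathbf X).\tag{4}$$

**Proof of Prop. 9.** The first claim is Thm. 4 for $\mathcal F_\beta$. If $\mathbf X$ is not efficient, then by (4) and Prop. 2 another set always has at least the same net value.

If $\mathbf X$ is efficient, use Thm. 3 to realize the monotone function $\theta(\mathbf Z)=(c(\mathbf X)+1)\,\mathbb 1[\mathbf X\preceq\mathbf Z]$. The net value of $\mathbf X$ is $1$. By (4), every other set above $\mathbf X$ has net value less than $1$. The remaining sets have net value at most $0$. □

**Proof of Prop. 10.** Let $\mathbf A=\mathsf A(\mathbf X)$. As in the proof of Cor. 5, $t(\mathbf X)$ is the minimum of $c(\partial\mathbf T)$ over proper closed subsets $\mathbf T\ni Y$ of $\mathbf A$. For each $W\in\mathbf A\setminus\{Y\}$, we minimize over those that omit $W$. Closure is enforced by infinite capacities, following Picard [1976].

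The network has source $Y$, a new sink, and nodes $V$ and $\hat V$ for each $V\in\mathbf A\cup\partial\mathbf A$. For $V\ne Y$, the arc $(\hat V,V)$ has capacity $c(V)$. The following arcs have infinite capacity:

- $(V,V')$ whenever $V,V'\in\mathbf A$ and $G$ contains $V\to V'$ or $V\leftrightarrow V'$;
- $(V',\hat V)$ whenever $V'\in\mathbf A$ and $G$ contains $V\to V'$;
- an arc from each vertex of $\partial\mathbf A\cup\{W\}$ to the sink.

In a finite cut, the unhatted nodes on the source side form a closed subset $\mathbf T\ni Y$ of $\mathbf A$ that omits $W$. The source side contains $\hat V$ for every $V\in pa(\mathbf T)$, so the capacity is at least $c(\partial\mathbf T)$. Conversely, for any such $\mathbf T$, the source side $\mathbf T\cup\{\hat V:V\in pa(\mathbf T)\}$ has capacity exactly $c(\partial\mathbf T)$. Minimizing over $W$ gives $t(\mathbf X)$. □

**Proof of Prop. 11.** We first show that

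$$\mathbf X\preceq\mathbf Z\ \Longrightarrow\ \mathbf X\cup\mathbf W\preceq\mathbf Z\cup\mathbf W.\tag{5}$$

Let $\mathbf A,\mathbf B,\mathbf A',\mathbf B'$ be the active sets of $\mathbf X$, $\mathbf Z$, $\mathbf X\cup\mathbf W$ and $\mathbf Z\cup\mathbf W$. A path to $Y$ avoiding $\mathbf Z\cup\mathbf W$ lies in $\mathbf B\subseteq\mathbf A$, so it also avoids $\mathbf X$. Conversely, a path from a vertex of $\mathbf B$ to $Y$ avoiding $\mathbf X\cup\mathbf W$ lies in $\mathbf A$. It stays in $\mathbf B$ by closedness, so it also avoids $\mathbf Z$. Hence $\mathbf B'=\mathbf A'\cap\mathbf B$. This set is closed in $\mathbf A'$, since $\mathbf A'\subseteq\mathbf A$, which proves (5).

Now let $\mathbf X$ be efficient and $\mathbf X'\subseteq\mathbf X$. Suppose that $\mathbf X'\preceq\mathbf Z$ and $c(\mathbf Z)\le c(\mathbf X')$, and put $\mathbf W=\mathbf X\setminus\mathbf X'$. By (5), $\mathbf X\preceq\mathbf Z\cup\mathbf W$. Also $c(\mathbf Z\cup\mathbf W)\le c(\mathbf X)$, so (4) forces $\mathbf Z\cup\mathbf W=\mathbf X$. Thus $\mathbf X'\subseteq\mathbf Z$, and positivity of the costs gives $\mathbf Z=\mathbf X'$. By (4), $\mathbf X'$ is efficient. □

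**Proof of Thm. 12.** By Prop. 9, the sets to be listed are the efficient sets of cost at most $\beta$, and the reported intervals are exact. The empty set is efficient by (4), and Line 4 admits only such sets. By Prop. 11, each of them is reached by adding its members in the fixed order. No other sequence of calls reaches it.

Every call starts with an output, and there are at most $n$ pending calls, each with at most $n$ candidates. So at most $n^2$ candidates are tested between two outputs, or after the last one. Each test needs one reachability computation to check minimality and at most $n$ minimum cuts (Prop. 10). □
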